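# The Exact Price of Noise in Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target density is available only through noisy evaluations, importance sampling (IS) remains unbiased but its variance grows. We determine how much of this growth is unavoidable. We consider all unbiased algorithms that make $N$ evaluations, at adaptively chosen and possibly repeated points, and find the smallest variance that can be guaranteed without spatial regularity of the target. The lower bound holds for every $N$ and needs only second moments. Whenever the noise-free variance is nonzero, one algorithm attains it asymptotically without knowing the target or the noise. The optimum can be smaller by an arbitrary factor than the variance under the optimal noisy IS proposal. In the lognormal model, where proposal mismatch $D$ and noise level $S$ give noisy IS the relative variance $DS-1$, the optimum is asymptotic to $(\sqrt D+\sqrt S)^2$.

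## 1 Introduction

In latent variable models, likelihood-free inference and simulation-based learning, a call to the target density returns a random number. These calls usually dominate the cost. It is therefore natural to ask how accurate an estimator based on $N$ calls can be.

Llorente, Martino, Read and Delgado-Gómez [1] studied the estimator that draws $N$ independent points and evaluates each once. Their theorem states that it is unbiased and has larger variance than its noise-free counterpart. They also minimized this variance over the proposal (see also [2]). Adaptive stratified sampling goes further and attains the variance of the optimal Neyman allocation on a given partition [3, 4].

This work extends the theorem of [1] from one estimator to all unbiased sequential algorithms.

- We find the exact asymptotic minimax variance over the rearrangements of any given problem. We prove the lower bound for every $N$ and attain it adaptively (Theorem 1).
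- This variance is at most that of noisy IS with the same proposal, and at most the Neyman variance on the same partition. The gain is unbounded, even when the proposal is the optimal one of [1].
- We compute sharp asymptotic constants for multiplicative noise (Theorems 2 and 3). For fixed, strictly positive noise, the variance inflation tends to one as the mismatch grows.

The gain comes from letting the values seen at a point decide whether to evaluate it again. The closest precedent for the lower bound is due to Lee and Valiant [5]. For mixtures of coins, they reduced fully adaptive algorithms to single-coin algorithms up to a constant factor. Our reduction loses no constant. Section 4.3 discusses other related work.

## 2 Background

### 2.1 Bayesian inference

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set. An evaluation at $x$ returns $\widetilde m(x)\ge0$, with mean $m(x)$ and variance $s(x)^2$. Each evaluation uses fresh, independent noise. Typically $m$ is an unnormalized posterior. For $f:\mathcal X\to\mathbb R^{d_f}$, the quantities of interest are
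$$
\bar Z=\int m(x)\,dx,\qquad \theta=\int f(x)m(x)\,dx,\qquad I=\theta/\bar Z .
$$
We work with $\theta$, which equals $\bar Z$ when $f\equiv1$. For random vectors, $\operatorname{Var}$ is the trace of the covariance matrix.

### 2.2 Noisy framework

Fix a proposal density $q>0$, and write $q$ also for its measure. The weight $W=\widetilde m(x)/q(x)$ has law $P_x$, mean $w(x)=m(x)/q(x)$ and standard deviation $\sigma(x)=s(x)/q(x)$. Inside expectations, $X\sim q$ and $f,w,\sigma$ are evaluated at $X$.

A *problem* is a Borel pair $(f,P)$ with $\mathbb E[(1+\|f\|^2)W^2]<\infty$. Noise-free IS has variance $V_0/N$ and noisy IS has variance $V_1/N$, where [1]
$$
V_0=\operatorname{Var}[fw],\qquad V_1=\operatorname{Var}[fW]=V_0+\mathbb E[\|f\|^2\sigma^2].
$$
For $\bar Z$, the proposal minimizing $V_1$ is $q_{\rm opt}\propto\sqrt{m^2+s^2}$.

**Algorithms.** An algorithm makes at most $N$ queries, and a query at $x$ returns $f(x)$ and $\widetilde m(x)$. Each query point, and the output $\widehat\theta$, is an arbitrary Borel function of the previous answers and a random seed. The points need not be drawn from $q$. The algorithm is *unbiased* if $\mathbb E\widehat\theta=\theta$ for every problem.

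**Strata and rearrangements.** Fix a Borel partition $\mathcal X_1,\dots,\mathcal X_J$ with masses $\alpha_j=q(\mathcal X_j)>0$. The basic case is $J=1$. Let $q_j$ be $q$ conditioned on $\mathcal X_j$. An index $j$, as in $\mathbb E_j$ or $V_{0,j}$, means that $X\sim q_j$, with $W$ defined as before.

A *rearrangement* is a Borel map $\psi$, not necessarily invertible, that preserves $q$ and maps each stratum into itself. It turns $(f,P)$ into the problem $(f\circ\psi,P_{\psi(\cdot)})$.

We judge an algorithm by its largest variance over the rearrangements of a given problem. Thus it may exploit the partition and any knowledge of the distribution of the weights, but no further spatial structure. Rearrangements preserve $\theta$, $\bar Z$, $V_0$, $V_1$ and the optimal variances of [1], so the comparison with [1] is on equal terms.

## 3 Noisy Importance Sampling with Repeated Evaluations

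A *rule* of horizon $n$ works at one point $x$. It reads $f(x)$ and successive weights $W_1,W_2,\dots$, stops after $\tau\in\{1,\dots,n\}$ of them, and returns a real weight $T$. It uses only the values read and an independent uniform seed $U$.

We require rules to be *fair*: for every value of $f$, if any $n$ fixed nonnegative numbers are presented in uniformly random order, the mean of $T$ is their average. Define
$$
c=\mathbb E\tau,\qquad v=\operatorname{Var}[fT],\qquad V^*=\inf cv,\qquad
\mathcal V^*=\Big(\sum_j\alpha_j\sqrt{V_j^*}\Big)^2 . \tag{1}
$$
The infimum is over rules of all finite horizons with $fT\in L^2$. By exchangeability, these satisfy $\mathbb E[fT\mid X]=fw$, so $v\ge V_0$. The single-evaluation rule $T=W_1$ gives $V^*\le V_1$. The product $cv$ is the usual work-normalized variance [6].

**A countable family of rules.** A *step function* is a rational linear combination of indicators of bounded boxes with rational corners. Let $\operatorname{Sym}$ denote averaging over the permutations of $W_1,\dots,W_n$. A *simple rule* is specified by:

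- functions $a_0=0$, $a_k(f,W_1,\dots,W_k)$ for $1\le k<n$, and $a_n=a-\operatorname{Sym}a$, where $a$ and the $a_k$ are step functions;
- probabilities $p_1=1$ and $p_k=\min\{p_{k-1},\max(\delta,e_k)\}$, where $\delta\in(0,1]$ is rational and $e_k$ is a step function of $(f,W_1,\dots,W_{k-1})$.

The rule uses randomized truncation, as in [7]:
$$
\tau=\max\{k:U\le p_k\},\qquad T=W_1+\sum_{k\le\tau}\frac{a_k-a_{k-1}}{p_k}. \tag{2}
$$
Averaging over $U$ gives $W_1+a_n$, so the rule is fair.

Enumerate the simple rules, starting with the single-evaluation rule. Let $\mathcal R_b$ contain those among the first $b$ that have horizon at most $b$, satisfy $|T-W_1|\le b$, and return $T=W_1$ whenever $\|f\|>b$. Every simple rule lies in $\mathcal R_b$ for all large $b$.

**Table 1. Noisy IS with learned repetition.**

> **Inputs:** $q$, the strata and $N$. Put $b=\lceil\log N\rceil$.
>
> 1. **Pilot.** Draw $\lceil\sqrt N\rceil$ points from each $q_j$ and evaluate each $b$ times. Let $N'$ be the remaining budget.
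> 2. **Selection.** Apply every rule in $\mathcal R_b$ to the pilot data of stratum $j$. Let $\hat c$ be the average of $\tau$. Let $\hat v$ be $1/b$ plus the empirical variance of $fT^\circ$, where $T^\circ=T-W_1\mathbf 1\{\max(\|f\|,W_1)>b\}$. Keep the first rule $\rho_j$ minimizing $\hat c\hat v$, with its estimates $\hat c_j,\hat v_j$.
> 3. **Allocation.** Take $\omega_j\propto\alpha_j\sqrt{\hat c_j\hat v_j}$ with $\sum_j\omega_j=1$. Put $K_j=\lfloor\omega_jN'\rfloor$ and $n_j=\lfloor(1-1/b)K_j/\hat c_j\rfloor$.
> 4. **Sampling.** For $i=1,\dots,n_j$, draw $X_{ji}\sim q_j$. If at least $b+n_j-i$ of the $K_j$ evaluations remain, obtain $T_{ji}$ from $\rho_j$. Otherwise use the single-evaluation rule.
>
> **Outputs:** $\widehat\theta=\sum_j\frac{\alpha_j}{n_j}\sum_if(X_{ji})T_{ji}$ and $\widehat Z=\sum_j\frac{\alpha_j}{n_j}\sum_iT_{ji}$.

We always have $|T^\circ|\le2b$ and $\|fT^\circ\|\le2b^2$. Hence $1\le\hat c_j\le b$ and $1/b\le\hat v_j\le5b^4$. For $N$ above a threshold depending only on the $\alpha_j$, it follows that $n_j\ge1$ and $N/n_j=O(b^4)$ on every run. The algorithm is used for such $N$.

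**Theorem 1.** *The following hold for every problem.*

*(a) For every $N$, every unbiased algorithm with at most $N$ evaluations satisfies*
$$
\sup_\psi\operatorname{Var}_\psi[\widehat\theta]\ \ge\ \mathcal V^*/N .
$$

*(b) The algorithm of Table 1 is unbiased, uses at most $N$ evaluations, and has the same output law under all rearrangements. If $V_{0,j}>0$ for every $j$, then*
$$
N\operatorname{Var}[\widehat\theta]\longrightarrow\mathcal V^* .
$$

*(c) With no condition on the $V_{0,j}$, we have $N\inf\sup_\psi\operatorname{Var}_\psi[\widehat\theta]\to\mathcal V^*$, where the infimum is over the algorithms in (a).*

The proof uses three lemmas, which are proved in the appendices. A *stream* of length $n$ is $Y=(f(X),W_1,\dots,W_n)$, where the $W_k$ are independent with law $P_X$ given $X$. Its first entry is $(f(X),W_1)$, and its $k$-th entry is $W_k$ for $k\ge2$. Let $\mathcal F_k$ be generated by the first $k$ entries, with $\mathcal F_0$ trivial. Put $\overline W=n^{-1}\sum_kW_k$ and
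$$
\Delta_kG=\mathbb E[G\mid\mathcal F_k]-\mathbb E[G\mid\mathcal F_{k-1}].
$$

**Lemma 1.** *A randomized procedure adaptively reads finitely many independent streams $Y_{ji}$, each in order, and returns $\widehat\theta\in L^2$. Streams with the same $j$ have the same law. Let $\tau_{ji}$ be the number of entries read from $Y_{ji}$, and put*
$$
g_j(y)=\sum_i\big(\mathbb E[\widehat\theta\mid Y_{ji}=y]-\mathbb E\widehat\theta\big),\qquad
r_{jk}(y)=\sum_i\mathbb P(\tau_{ji}\ge k\mid Y_{ji}=y).
$$
*Then $r_{jk}$ is $\mathcal F_{k-1}$-measurable and nonincreasing in $k$. For every $\eta>0$,*
$$
\operatorname{Var}[\widehat\theta]\ge\sum_{j,k}\mathbb E_j\frac{\|\Delta_kg_j\|^2}{r_{jk}+\eta}.
$$

Call $(G,r)$ *feasible* if $G=G(Y)\in L^2$, $\operatorname{Sym}G=f\overline W$ almost surely, each $r_k$ is $\mathcal F_{k-1}$-measurable, and $r_1\ge\dots\ge r_n\ge\delta$ for some constant $\delta>0$.

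**Lemma 2.** *The infimum in (1) is unchanged if restricted to simple rules. Moreover,*
$$
V^*=\inf_n\ \inf_{(G,r)\ \mathrm{feasible}}\Big(\sum_k\mathbb Er_k\Big)\Big(\sum_k\mathbb E\frac{\|\Delta_kG\|^2}{r_k}\Big). \tag{3}
$$
*The same holds in each stratum.*

For fixed $n$, the normalization $\sum_k\mathbb Er_k=1$ makes (3) a convex minimization.

The *ideal run* of an algorithm uses independent streams $Y_{ji}$, $i\le N$, of length $N$, generated with $X\sim q_j$. Queries at the $i$-th distinct point visited in $\mathcal X_j$ are answered from $Y_{ji}$.

**Lemma 3.** *Suppose an unbiased algorithm has $M=\sup_\psi\operatorname{Var}_\psi[\widehat\theta]<\infty$. Then its ideal run has mean $\theta$ and variance at most $M$. With $g_j$ as in Lemma 1, the function $G_j=\mathbb E_j[fW]+g_j/\alpha_j$ satisfies $\operatorname{Sym}G_j=f\overline W$ almost surely.*

**Proof of Theorem 1.** *(a)* We may assume $M<\infty$. In the ideal run put $N_j=\sum_k\mathbb E_jr_{jk}$, so that $\sum_jN_j\le N$. By Lemma 3, the pair $(G_j,(r_{jk}+\eta)_k)$ is feasible. Lemmas 1 and 2 and Cauchy–Schwarz give
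$$
M\ge\sum_j\alpha_j^2\sum_k\mathbb E_j\frac{\|\Delta_kG_j\|^2}{r_{jk}+\eta}
\ge\sum_j\frac{\alpha_j^2V_j^*}{N_j+N\eta}\ge\frac{\mathcal V^*}{N+JN\eta}.
$$
Let $\eta\downarrow0$.

*(b)* In Step 4, the remaining budget never falls below the number of remaining points, so the budget is respected. The algorithm uses its points only through their streams, whose laws are invariant under rearrangement.

The rule applied at $X_{ji}$ is chosen independently of that point and its evaluations. Given the pilot, the terms $f(X_{ji})T_{ji}-\mathbb E_j[fW]$ are therefore martingale differences. This proves unbiasedness, and gives
$$
\operatorname{Var}[\widehat\theta\mid\text{pilot}]\le\sum_j\frac{\alpha_j^2}{n_j}\,(v_j+V_{1,j}\,\pi_j). \tag{4}
$$
Here $c_j,v_j$ are the true cost and variance of $\rho_j$, and $\pi_j$ is the conditional probability that Step 4 ever falls back to a single evaluation in stratum $j$.

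Let $\Omega_N$ be the event that all the empirical costs and variances of Step 2 lie within $N^{-1/8}$ of their population values. The variables are bounded by $2b^2$, so Chebyshev's inequality and a union bound give $\mathbb P(\Omega_N^c)\le b^{O(1)}N^{-1/4}$.

The standard deviations of $fT$ and $fT^\circ$ differ by at most
$$
\big(\mathbb E_j[\|f\|^2W^2\mathbf 1\{\max(\|f\|,W)>b\}]\big)^{1/2}.
$$
This bound tends to zero and does not depend on the rule. Every rule has $c\ge1$ and $v\ge V_{0,j}>0$. Hence $\hat c/c\to1$ and $\hat v/v\to1$, uniformly over $\mathcal R_b$ and $\Omega_N$. By Lemma 2, $c_jv_j\to V_j^*$ uniformly on $\Omega_N$.

A fallback implies that applying $\rho_j$ at all $n_j$ points would cost more than $K_j-b$. On $\Omega_N$ and for large $N$, that total cost has mean at most $(1-\frac1{2b})K_j$ and variance at most $K_jb^2$. Chebyshev's inequality gives $\pi_j\to0$ uniformly. Since $n_j\sim\omega_jN/c_j$, inequality (4) yields on $\Omega_N$
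$$
N\operatorname{Var}[\widehat\theta\mid\text{pilot}]\le(1+o(1))\sum_j\frac{\alpha_j^2c_jv_j}{\omega_j}=\mathcal V^*+o(1).
$$

Off $\Omega_N$ the left side is at most $b^{O(1)}$, because $v_j\le2V_{1,j}+2b^4$. The conditional mean is always $\theta$. Taking expectations gives $\limsup N\operatorname{Var}[\widehat\theta]\le\mathcal V^*$, and (a) gives the reverse inequality.

*(c)* Fix $\varepsilon>0$. By Lemma 2, choose simple rules and numbers $\hat v_j>v_j$ with $c_j\hat v_j\le V_j^*+\varepsilon$. Run Steps 3 and 4 with these rules, $\hat c_j=c_j$ and $N'=N$. This algorithm is unbiased for every problem, and its output law is invariant under rearrangement. For the given problem, (4) and $\pi_j\to0$ show that
$$
\limsup N\operatorname{Var}[\widehat\theta]\le\Big(\sum_j\alpha_j\sqrt{V_j^*+\varepsilon}\Big)^2 .
$$
Let $\varepsilon\downarrow0$ and use (a). ∎

**Variance added by the noise.** From now on $J=1$ unless stated otherwise, so $\mathcal V^*=V^*$. Together with Theorem 1(a), the next result extends the variance comparison of [1] to all unbiased algorithms.

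**Proposition 1.** *We have*
$$
V_0+\Big(\int\|f\|s\,dx\Big)^2\le V^*\le V_1 .
$$
*For every Borel set $A$,*
$$
V^*\ge\Big(\sqrt{q(A^c)V_0}+\int_A\|f\|s\,dx\Big)^2. \tag{5}
$$
*If $\|f\|^2\sigma^2\le V_1$ almost everywhere, then $V^*=V_1$.*

**Proof.** We use the argument behind the sequential Cramér–Rao inequality [8]. Fix a rule and condition on $X=x$ with $f(x)\ne0$. Put $\nu(x)=\mathbb E[\tau\mid x]$ and $\Sigma_k=\sum_{i\le k}(W_i-w)$.

Fairness gives $\mathbb E[T\Sigma_n\mid x]=\mathbb E[\overline W\Sigma_n\mid x]=\sigma^2$. Unread entries contribute zero, so $\mathbb E[T\Sigma_\tau\mid x]=\sigma^2$. By Wald's identities, $\Sigma_\tau$ has mean zero and variance $\nu\sigma^2$. Cauchy–Schwarz gives $\operatorname{Var}[T\mid x]\ge\sigma^2/\nu$, and therefore
$$
v\ge V_0+\mathbb E[\|f\|^2\sigma^2/\nu].
$$

Multiply by $c=\mathbb E\nu\ge1$ and apply Cauchy–Schwarz to get the first lower bound. Using $c\ge q(A^c)+\mathbb E[\nu\mathbf 1_A]$ instead gives (5). Finally, if $\|f\|^2\sigma^2\le V_1$, then
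$$
v\ge V_1-\mathbb E[\|f\|^2\sigma^2(1-1/\nu)]\ge V_1\mathbb E[1/\nu]\ge V_1/c. \qquad ∎
$$

## 4 Optimal Variance in Noisy IS

### 4.1 Optimal variance for $\widehat Z$

Take $f\equiv1$. The upper bounds in this section use an explicit rule with nonnegative weights.

**Screening.** Fix a Borel set $H$ and an integer $R\ge1$. If $W_1\notin H$, stop and return $W_1$. Otherwise make $R$ evaluations in total, and return the average of those that lie in $H$.

This rule is fair: in a random order, a first entry that lies in $H$ is uniform among the entries in $H$. It is a Rao–Blackwellization of $W_1$, in the spirit of [9] and of adaptive cluster sampling [10].

Let $H=(t,\infty)$ and $\pi(x)=P_x(H)$. Then
$$
\mathbb E[T^2\mid x]\le\mathbb E[W^2\mid x],\qquad
\mathbb E[T^2\mid x]\le tw+\frac1{\pi}\Big(w^2+\frac{\mathbb E[W^2\mid x]}R\Big)\quad(\pi>0). \tag{6}
$$
To see this, condition on which entries lie in $H$. Those entries are then i.i.d., so averaging them cannot increase the second moment. Their mean is at most $w/\pi$, and their variance is at most $\mathbb E[W^2\mid x]/\pi$. Given $W_1\in H$, their number is $1+\mathrm{Bin}(R-1,\pi)$, whose reciprocal has mean at most $1/(R\pi)$. The event $W_1\le t$ contributes at most $tw$. This proves (6).

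**Example 1 (the optimal proposal of [1]).** Let $R\ge4$ be an integer and let $q(A)=1/R$. Put $W=1$ outside $A$. On $A$, put $W=\sqrt{1-1/R}\pm R^{-1/2}$ with equal probabilities.

Then $w^2+\sigma^2=1$, so $q=q_{\rm opt}$. Also $0<V_0\le R^{-3}$ and $V_1=V_0+R^{-2}$. Screening with $H=\{y\ne1\}$ has $c\le2$ and $v=V_0+R^{-3}$. Hence
$$
V^*\le\frac4R\,V_1 .
$$
The algorithm of Table 1 thus beats the minimum variance of [1] by an arbitrarily large factor.

**Example 2 (multiplicative noise).** Let $\widetilde m(x)=m(x)\xi$, where $\xi\ge0$ has a fixed law with mean one. Normalize $\bar Z=1$, and put $D=\mathbb Ew^2$ and $S=\mathbb E\xi^2$. Then
$$
V_0=D-1,\qquad V_1=DS-1 .
$$
For large $D$, noisy IS inflates the variance by the factor $S$. The unavoidable factor depends only on the probability of a zero evaluation.

**Theorem 2.** *Fix the law of $\xi$, with $S<\infty$. Then*
$$
\lim_{D\to\infty}\ \sup_{m:\ \bar Z=1,\ \mathbb Ew^2=D}\ \frac{V^*}{V_0}=\frac1{\mathbb P(\xi>0)} .
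$$
*In particular, if $\xi>0$ almost surely, then $V^*/V_0\to1$ uniformly over the targets.*

**Proof.** Take $a,\varepsilon\in(0,1)$ and screen with $R=\lceil S/\varepsilon\rceil$ and $t=S/\varepsilon^2$. Markov's inequality gives $c\le1+(R-1)/t\le1+\varepsilon$.

Where $w\ge t/a$, we have $\pi\ge\mathbb P(\xi>a)>0$ and use the second bound in (6). Elsewhere the first bound gives $\mathbb E[T^2\mid x]\le Sw^2\le Stw/a$. Since $t\le St/a$,
$$
V^*\le(1+\varepsilon)\Big(\frac{(1+\varepsilon)D}{\mathbb P(\xi>a)}+\frac{S^2}{a\varepsilon^2}\Big).
$$
Divide by $D-1$ and let $D\to\infty$, then $a,\varepsilon\downarrow0$. This proves the upper bound.

For the lower bound, put $\beta=\mathbb P(\xi>0)$ and take $w=D\mathbf 1_A$ with $q(A)=1/D$. Given a rule, let $(\tau_0,T_0)$ be its result on the all-zero stream, and let $\nu_0=\mathbb E\tau_0$. Then $c\ge(1-1/D)\nu_0$.

Let $T_A$ be its output at a point of $A$, with the same seed. We have $T_A=T_0$ unless one of the first $\tau_0$ entries is nonzero, which has probability at most $\beta\nu_0$. Since $\mathbb E[T_A-T_0]=D$, two applications of Cauchy–Schwarz give
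$$
\frac{D^2}{\beta\nu_0}\le\mathbb E(T_A-T_0)^2\le\frac{D^2}{D-1}\Big(\frac{\mathbb ET_A^2}{D}+\frac{D-1}{D}\,\mathbb ET_0^2\Big)=\frac{D^2}{D-1}\,\mathbb ET^2 .
$$
As $\mathbb ET^2\ge D$, we also have $v=\mathbb ET^2-1\ge(1-1/D)\mathbb ET^2$. Hence $cv\ge(1-1/D)^2V_0/\beta$. ∎

**Example 3 (lognormal model).** Lognormal noise is the standard approximation for latent variable models [11, 12]. In Example 2, suppose that
$$
\log w(X)\sim\mathcal N(-u/2,u),\qquad\log\xi\sim\mathcal N(-\gamma/2,\gamma),
$$
so that $D=e^u$ and $S=e^\gamma$. The first condition holds when target and proposal are Gaussians with identity covariance and means at distance $\sqrt u$.

**Theorem 3.** *As $D,S\to\infty$, at arbitrary relative speeds,*
$$
V^*=(1+o(1))\big(\sqrt D+\sqrt S\big)^2 .
$$
*This value is attained asymptotically by rules with positive weights.*

When $D=S$, the variance constant thus falls from about $D^2$ to about $4D$.

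**Proof.** Let $\Phi$ be the standard normal distribution function. For $A=\{w>1\}$, both $q(A^c)$ and $\int_Am$ equal $\Phi(\sqrt u/2)$, which tends to one. Since $s=\sqrt{S-1}\,m$, inequality (5) gives the lower bound.

For the upper bound, put $k=\lceil(u+\gamma)^2\rceil$ and $\lambda=\sqrt{S/D}$. Take $t=0$ if $\gamma>1.1u$, and $t=e^{-u/4-\gamma/2}$ otherwise. The rule is as follows.

1. If $W_1\le t$, return $W_1$.
2. Otherwise make $k$ auxiliary evaluations, and let $\hat w$ be $e^{\gamma/2}$ times their geometric mean.
3. Complete the screening rule with $R=\min\{\lceil\lambda\hat w\rceil,\lceil DS\rceil\}$, using $W_1$ and $R-1$ fresh evaluations.

Conditioning on the $k$ auxiliary positions shows that the rule is fair. Given $x$, we have $\log(\hat w/w)\sim\mathcal N(0,\gamma/k)$. So both $\hat w/w$ and $w/\hat w$ have mean $e^{\gamma/(2k)}=1+o(1)$. It follows that
$$
c\le1+k\,\mathbb P(W_1>t)+(1+o(1))\lambda .
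$$
Using (6) with $t\le1$ and $1/R\le1/(\lambda\hat w)+1/(DS)$, we also get
$$
\mathbb E[T^2\mid x]\le w+\frac1\pi\Big(w^2+(1+o(1))\frac{Sw}\lambda+\frac{w^2}D\Big).
$$

If $\gamma>1.1u$, then $\pi=1$. Also $\lambda\ge e^{\gamma/22}$, so $k=o(\lambda)$.

If $\gamma\le1.1u$, a Gaussian tail bound gives $k\,\mathbb P(W_1>t)\le ke^{-u/68}\to0$. On $\{w\ge1\}$ we have $\pi\ge\Phi(u/(4\sqrt\gamma))\to1$. By the first bound in (6), the set $\{w<1\}$ contributes to $\mathbb ET^2$ at most
$$
S\,\mathbb E[w\mathbf 1\{w<1\}]\le e^{\gamma-u/8}=o(D).
$$

In both cases,
$$
cv\le(1+o(1))(1+\lambda)(D+S/\lambda)=(1+o(1))(\sqrt D+\sqrt S)^2 . \qquad ∎
$$

### 4.2 Optimal variance for $\widehat I_{\rm std}$ and $\widehat I_{\rm self}$

Here $J$ is arbitrary and $\bar Z>0$. For $\widehat I_{\rm std}=\widehat\theta/\bar Z$, Theorem 1 applies after division by $\bar Z^2$.

For $\widehat I_{\rm self}=\widehat\theta/\widehat Z$, set to zero if $\widehat Z=0$, we use the same criterion as [1]. This is the first-order variance
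$$
\mathcal L=\operatorname{Var}[\widehat\theta-I\widehat Z]/\bar Z^2 .
$$
Write $\mathcal V^*(f-I)$ for the constant (1) of the problem $(f-I,P)$.

Modify Table 1 as follows. Let $\hat I_0$ be the stratified self-normalized estimate formed from the first evaluation at each pilot point. Set it to zero if undefined, and project it onto the ball of radius $b$. In Step 2, use the empirical variance of $(f-\hat I_0)T^\circ$.

**Corollary 1.** *Every algorithm with at most $N$ evaluations and unbiased outputs $\widehat\theta,\widehat Z$ satisfies*
$$
\sup_\psi N\mathcal L\ge\mathcal V^*(f-I)/\bar Z^2 .
$$
*The modified algorithm has unbiased outputs, and its $\widehat I_{\rm self}$ is consistent. If $\operatorname{Var}_j[(f-I)w]>0$ for every $j$, it also satisfies $N\mathcal L\to\mathcal V^*(f-I)/\bar Z^2$.*

**Proof.** Freeze $I$ at its value for the given problem. Running the algorithm on $h+I$ and returning $\widehat\theta-I\widehat Z$ is an unbiased algorithm for $\int hm$. Theorem 1(a) gives the lower bound.

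For the upper bound, Chebyshev's inequality gives $\|\hat I_0-I\|\le N^{-1/8}$ with probability $1-O(N^{-1/4})$. Add this condition to $\Omega_N$. Replacing $\hat I_0$ by $I$ then changes every empirical standard deviation by at most $2bN^{-1/8}$. The deterministic bounds on $\hat v_j$ and $n_j$ change only by constants. Translates of the step functions are still dense, so Lemma 2 holds for $f-I$ with the same simple rules. The proof of Theorem 1(b) now applies to $\widehat\theta-I\widehat Z$.

Finally, the argument for (4) shows that $\widehat\theta$ and $\widehat Z$ are unbiased, with variances at most $b^{O(1)}/N$. This gives consistency. ∎

### 4.3 Connection with other types of optimality

**Replication fixed in advance.** Averaging $R$ evaluations at every point gives $cv=V_1+(R-1)V_0$, which is no gain. In [11, 12], the user tunes the accuracy of an evaluation before seeing its result. Lazy and multifidelity likelihood-free methods [13, 14] adapt the effort to a cheap preliminary simulation. Our rules need only repeated calls to one unmodified oracle.

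**Stratification.** On a given partition, the Neyman benchmark of [3, 4] is $(\sum_j\alpha_j\sqrt{V_{1,j}})^2$. Applying Proposition 1 in each stratum gives
$$
\Big(\int\|f\|s\,dx\Big)^2\le\mathcal V^*\le\Big(\sum_j\alpha_j\sqrt{V_{1,j}}\Big)^2 .
$$
Placing Example 1 in each stratum makes the ratio in the second inequality arbitrarily large. For smooth targets, refining the partition brings the Neyman benchmark down to the left side [4]. By Theorem 1(a), an unbiased method can improve on $\mathcal V^*$ only by using such structure inside the strata.

**Infinitely many arms.** The ideal run is an infinite-armed bandit. Besides the reduction mentioned in Section 1, Lee and Valiant [5] optimize single-coin estimators by mathematical programming, which is a precursor of (3). Wang et al. [15] show that, with unit Gaussian noise, adaptivity does not improve the order of the sample complexity of estimating the mean. This agrees with the last assertion of Proposition 1: our gains require $\|f\|\sigma$ to vary.

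## 5 Numerical illustration

In Example 2, take $w=D\mathbf 1_A$ with $q(A)=1/D$, and any strictly positive noise with $S=D$. Inequality (5), and screening with $t=0$ and $R=D$, give for integer $D$
$$
(D-1)\big(1+\sqrt{1-1/D}\big)^2\le V^*\le2(D-1)(2-1/D).
$$
The table evaluates these formulas, rounding outward. No simulation is involved.

| $D=S$ | Noise-free $V_0$ | Noisy IS $V_1$ | Lower bound on $V^*$ | Upper bound on $V^*$ |
|---|---|---|---|---|
| 10 | 9 | 99 | 34.17 | 34.20 |
| 100 | 99 | 9,999 | 394.01 | 394.02 |
| 1,000 | 999 | 999,999 | 3,994.00 | 3,994.01 |

## 6 Conclusions

The minimax variance of unbiased noisy integration, over the rearrangements of a problem, is asymptotically $\mathcal V^*/N$. It is reached by deciding sequentially how often to evaluate each point. It can be far below the variance of noisy IS, even with the optimal proposal.

The general algorithm is an existence result: we give no rate for its convergence, and its weights can be negative. The screening rules are simple, have nonnegative weights, and attain the sharp constants of Theorems 2 and 3.

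## References

1. F. Llorente, L. Martino, J. Read, D. Delgado-Gómez. Optimality in noisy importance sampling. arXiv:2201.02432.
2. F. Llorente, L. Martino. Optimality in importance sampling: a gentle survey. arXiv:2502.07396.
3. P. Étoré, B. Jourdain. Adaptive optimal allocation in stratified sampling methods. *Methodol. Comput. Appl. Probab.* 12, 2010.
4. A. Carpentier, R. Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.
5. J. C. H. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.
6. P. W. Glynn, W. Whitt. The asymptotic efficiency of simulation estimators. *Oper. Res.* 40, 1992.
7. C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.
8. J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* 18, 1947.
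9. D. Blackwell. Conditional expectation and unbiased sequential estimation. *Ann. Math. Statist.* 18, 1947.
10. S. K. Thompson. Adaptive cluster sampling. *J. Amer. Statist. Assoc.* 85, 1990.
11. M.-N. Tran, M. Scharth, M. K. Pitt, R. Kohn. Importance sampling squared for Bayesian inference in latent variable models. arXiv:1309.3339.
12. A. Doucet, M. K. Pitt, G. Deligiannidis, R. Kohn. Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. arXiv:1210.1871.
13. D. Prangle. Lazy ABC. *Stat. Comput.* 26, 2016.
14. T. P. Prescott, D. J. Warne, R. E. Baker. Efficient multifidelity likelihood-free Bayesian inference with adaptive computational resource allocation. arXiv:2112.11971.
15. Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.
16. P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.* 17, 1946.

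## Appendix A. Proof of Lemma 1

Let $\mathcal H_{jik}$ be generated by the seed, all streams other than $Y_{ji}$, and the first $k-1$ entries of $Y_{ji}$. It determines the run until entry $k$ of $Y_{ji}$ is requested, or until the run ends without that request. Hence both $\{\tau_{ji}\ge k\}$ and $\widehat\theta\,\mathbf 1\{\tau_{ji}<k\}$ are $\mathcal H_{jik}$-measurable. The claims about $r_{jk}$ follow.

Let $Q$ be the right side of the claimed inequality. Put
$$
e_{jk}=\frac{\Delta_kg_j}{r_{jk}+\eta},\qquad
\Psi=\sum_{j,i,k}\mathbf 1\{\tau_{ji}\ge k\}\,e_{jk}(Y_{ji}).
$$
Each $e_{jk}(Y_{ji})$ is in $L^2$ and has conditional mean zero given $\mathcal H_{jik}$.

The summands of $\Psi$ are orthogonal. Indeed, split the inner product of two summands according to which entry is read later. The indicator of that order of reading, times the earlier summand, is measurable for the field $\mathcal H$ of the later entry. Thus
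$$
\mathbb E\|\Psi\|^2=\sum_{j,k}\mathbb E_j[r_{jk}\|e_{jk}\|^2]\le Q .
$$

The measurability above also gives
$$
\mathbb E\big\langle\widehat\theta-\mathbb E\widehat\theta,\ \mathbf 1\{\tau_{ji}<k\}\,e_{jk}(Y_{ji})\big\rangle=0 .
$$
We may therefore drop the indicators when computing the covariance:
$$
\mathbb E\langle\widehat\theta-\mathbb E\widehat\theta,\Psi\rangle
=\sum_{j,k}\mathbb E_j\langle g_j,e_{jk}\rangle
=\sum_{j,k}\mathbb E_j\langle\Delta_kg_j,e_{jk}\rangle=Q .
$$
Cauchy–Schwarz gives $Q^2\le Q\operatorname{Var}[\widehat\theta]$. ∎

## Appendix B. Proof of Lemma 2

Given a rule, put $G=\mathbb E[fT\mid Y]$ and $r_k=\mathbb P(\tau\ge k\mid Y)+\eta$. By fairness this pair is feasible. Lemma 1, with one stream, bounds its objective in (3) by $(c+n\eta)v$. So the right side of (3) is at most $V^*$.

It remains to show that, for every feasible $(G,r)$, simple rules achieve $cv$ arbitrarily close to its objective or below it. Rescale so that $r_1=1$.

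First replace $G$ by its orthogonal projection onto the span of $f(X)$. This preserves feasibility, and hence $\mathbb EG$. Since $f(X)$ is $\mathcal F_1$-measurable, the same projection acts on $\mathbb E[G\mid\mathcal F_1]$ and on each $\Delta_kG$ with $k\ge2$. The objective therefore does not increase.

We can now write $G=f\,(W_1+h)$, where $h=0$ on $\{f=0\}$ and $\operatorname{Sym}h=0$. Define $h_k$ by $fh_k=\mathbb E[fh\mid\mathcal F_k]$, with $h_k=0$ on $\{f=0\}$.

Let $\Lambda$ be the law of the stream weighted by $\|f\|^2$. Its marginals on $(f,W_1,\dots,W_k)$ are finite on bounded sets, so step functions are dense in their $L^2$ spaces. Choose step functions $a_k\to h_k$ for $k<n$, and $a\to h$, in $L^2(\Lambda)$. By exchangeability, $\operatorname{Sym}$ is a contraction on $L^2(\Lambda)$. Hence $a_n=a-\operatorname{Sym}a\to h$.

Fix a rational $\delta>0$ below $r_n$, and choose step functions $e_k\to r_k$ almost surely. Then $p_k\to r_k$ almost surely, and $p_k\ge\delta$. For the resulting rules (2), we get $c\to\sum_k\mathbb Er_k$ and
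$$
fT\longrightarrow\mathbb EG+\sum_k\frac{\mathbf 1\{U\le r_k\}}{r_k}\,\Delta_kG\quad\text{in }L^2 .
$$
The summands are martingale differences for the filtration $\sigma(U)\vee\mathcal F_k$. Therefore $v\to\sum_k\mathbb E[\|\Delta_kG\|^2/r_k]$. ∎

## Appendix C. Proof of Lemma 3

Fix a stratum $j$ and $t\in[0,1]$. Let $a$ be a probability density with respect to $q_j$, with $a\le1+1/N$. Let $\ell(x,y)\ge0$ be bounded, with $\int\ell(x,y)P_x(dy)=1$ for all $x$. Put
$$
L=a(X)\prod_{k=1}^N\ell(X,W_k).
$$

**Perturbed problems.** In stratum $j$, draw a mark $B\sim\mathrm{Bernoulli}(t)$. Then draw $X\sim q_j$ if $B=0$, and $X\sim aq_j$ if $B=1$. In any other stratum $l$, take $B=0$ and $X\sim q_l$. For each $l$, choose a Borel map $F_l:[0,1)\to\mathcal X_l\times\{0,1\}$ that carries the uniform law to this law of $(X,B)$.

A *cell* is the intersection of a stratum with a half-open dyadic cube of side $2^{-\kappa}$. Since $q$ is atomless, there is a Borel map $\Gamma:\mathcal X\to[0,1)$ that is uniformly distributed conditionally on each cell of positive mass. Give each cell $C$ a shift $\zeta_C\in[0,1)$, and set
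$$
(\psi(x),B(x))=F_l\big((N+1)\Gamma(x)+\zeta_C\bmod1\big),\qquad x\in C\subseteq\mathcal X_l .
$$

Let $\mathcal P_\zeta$ be the problem with function $f\circ\psi$, and with weight law $P_{\psi(x)}$ if $B(x)=0$ and $\ell(\psi(x),\cdot)P_{\psi(x)}$ if $B(x)=1$. For every $\zeta$, its integral is
$$
\theta_t=\theta+t\alpha_j\mathbb E_j[(L-1)f\overline W].
$$

**A uniform second-moment bound.** If $t=0$, then $\psi$ is a rearrangement, so $\mathbb E\|\widehat\theta-\theta\|^2\le M$ under $\mathcal P_\zeta$.

For general $t$, first consider the problem $(f\circ\psi,P_{\psi(\cdot)})$. Split $\mathcal X_j$ into the sets
$$
A_i=\{x\in\mathcal X_j:\ i\le(N+1)\Gamma(x)<i+1\},\qquad i=0,\dots,N .
$$
The image under $\psi$ of $q_j$ restricted to $\mathcal X_j\setminus A_i$ is
$$
\tfrac N{N+1}(1-t+ta)\,q_j\le q_j .
$$
We can therefore redefine $\psi$ on $A_i$ to supply the missing mass, which gives a rearrangement $\psi_i$.

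Every run avoids at least one of the $N+1$ sets $A_i$, and runs avoiding $A_i$ are the same under $\psi$ and $\psi_i$. Summing over $i$ gives $\mathbb E\|\widehat\theta-\theta\|^2\le(N+1)M$ for this problem. Passing to $\mathcal P_\zeta$ multiplies the likelihood of a run by at most $\|\ell\|_\infty^N$. So under $\mathcal P_\zeta$,
$$
\mathbb E\|\widehat\theta-\theta\|^2\le(N+1)\|\ell\|_\infty^NM,
$$
uniformly in $\zeta$ and $\kappa$.

**Passage to the ideal run.** Let the shifts be independent and uniform. The first point queried in a new cell then receives an independent copy of $(X,B)$. We can therefore couple the run with an ideal run whose streams in stratum $j$ are perturbed in the same way. The two agree until two distinct queried points share a cell.

The ideal run does not depend on $\kappa$ and visits finitely many points. So the probability of such a collision tends to zero as $\kappa\to\infty$, and the output laws converge in total variation. By the uniform bound, their means converge as well.

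Taking $t=0$ and using Fatou's lemma proves the assertions about the mean and variance of the ideal run.

For general $t$, a perturbed stream together with its hidden point has density $1+t(L-1)$ with respect to an unperturbed one. Let $L_i$ be the value of $L$ for stream $Y_{ji}$. Unbiasedness gives, in the unperturbed ideal run,
$$
\mathbb E\Big[\widehat\theta\prod_{i=1}^N\big(1+t(L_i-1)\big)\Big]=\theta_t\qquad(0\le t\le1).
$$
The output depends on the hidden points only through their streams. Comparing coefficients of $t$ therefore gives $\mathbb E_j[g_jL]=\alpha_j\mathbb E_j[(L-1)f\overline W]$. Since $\mathbb E_jL=1$ and $L$ is symmetric in the weights,
$$
\mathbb E_j[\Xi L]=0,\qquad\text{where }\ \Xi=\operatorname{Sym}G_j-f\overline W. \tag{7}
$$

**Completeness.** The last step is the classical polarization argument for symmetric statistics (cf. [16]). Identity (7) is linear in $a$. It holds for $a=1$, and for $a=1+\varepsilon(a'-\mathbb E_ja')$ with $a'$ bounded and $\varepsilon$ small. Hence it holds for all bounded $a$.

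Let $\varphi$ be bounded, and let $u$ be bounded above and below by positive constants. Take
$$
\ell(x,y)=\frac{u(y)}{\int u\,dP_x},\qquad a(x)=\varphi(f(x))\Big(\int u\,dP_x\Big)^N .
$$
Then $\mathbb E_j[\Xi\,\varphi(f)\prod_ku(W_k)]=0$.

Substitute $u=\sum_kt_ku_k$, with $t_k>0$ and each $u_k$ of the same kind, and extract the coefficient of $t_1\cdots t_N$. By the symmetry of $\Xi$,
$$
\mathbb E_j\Big[\Xi\,\varphi(f)\prod_ku_k(W_k)\Big]=0 .
$$
By multilinearity, this holds for all bounded $u_k$. Since $\Xi$ is an integrable function of $(f,W_1,\dots,W_N)$, a monotone class argument gives $\Xi=0$ almost surely. ∎
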